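\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Kc}{\mathcal{K}_c}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\supp}{supp}

\title{Equivariant centers of compact convex random sets.\\ How deep can they be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tukey depth for compact convex random sets is invariant under Minkowski addition of a fixed set, but its deepest sets are not equivariant. We determine how much depth an equivariant center can guarantee: $1/2$ on the line, $1/3$ in the plane, and none in dimension three or more. In the last case there are samples of $n$ polytopes for which some polytope has depth $2/3$, while every equivariant center has depth at most $1/n$. The value $2/3$ is a sharp threshold, above which equivariance costs no depth. We also construct an equivariant center that is at least as deep as any other, distribution by distribution.
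\end{abstract}

\section{Introduction}

Set-valued observations often share a deterministic component, such as an instrumental tolerance or a safety margin. One then observes the Minkowski sum $\Gamma+L$ of a compact convex random set $\Gamma$ and a fixed compact convex set $L$. For such data, adding $L$ plays the role that a change of origin plays for vectors.

The Tukey depth $D_{CT}$ for compact convex random sets was introduced by Cascos, Li and Molchanov \cite{CLM}. Gonz\'alez-de la Fuente, Nieto-Reyes and Ter\'an \cite{GNT} proposed axioms for depth in this setting. The first one, which they verified for $D_{CT}$, is
\begin{equation}\label{P1}
D_{CT}(MK+L;M\Gamma+L)=D_{CT}(K;\Gamma)
\end{equation}
for all non-singular matrices $M$ and compact convex sets $K,L$. The matching requirement for a \emph{center}, that is, a compact convex set $T(\Gamma)$ determined by the distribution of $\Gamma$, is the following.
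\begin{itemize}
\item[\bf (E.)] \textit{Equivariance. $T(M\Gamma+L)=MT(\Gamma)+L$ for all such $M$ and $L$.}
\end{itemize}
If this is only required when $M$ is the identity, we call $T$ \emph{Minkowski equivariant}. The Aumann mean satisfies E.

For random vectors, invariance of the depth makes the set of Tukey medians equivariant, and these medians have depth at least $1/(p+1)$ in $\R^p$ \cite{Rado,DG}. For sets the first implication fails, because $K\mapsto K+L$ is not onto. Adding $L$ to the data creates new candidates, which may be deeper than all the old ones. We therefore ask: \emph{how deep can an equivariant center be?}

We know of no earlier work on this question. For intervals, the medians of the endpoints give a center \cite{SCCG}. Maximizers of the Tukey depth are related to directionwise medians of the support function in \cite{GNTmed}, where it is also shown that the latter need not define a set when $p>1$. Convergence of sample maximizers is studied in \cite{GNTcont}. Robust centers based on distances between support functions, rather than on depth, are treated in \cite{SVT}. The closest geometric work concerns minimal representations of a difference of two convex bodies. These are unique up to translation in the plane but not in $\R^3$ \cite{Scholtes,Grz,Bauer}; see \cite{BGH} for recent polyhedral results. We borrow one device from that planar theory. The non-uniqueness in $\R^3$, by itself, gives no bound on depth.

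Let $\beta(\Gamma)$ be the maximal depth. We identify the maximal depth $\alpha(\Gamma)$ compatible with Minkowski equivariance, and prove the following.
\begin{itemize}
\item A single center satisfying E attains $\alpha(\Gamma)$ whenever this is positive.
\item If $p=1$ or $\beta(\Gamma)>2/3$, then $\alpha(\Gamma)=\beta(\Gamma)$.
\item If $p=2$, then $\alpha(\Gamma)\ge1/3$. Equality can occur with $\beta(\Gamma)=2/3$.
\item If $p\ge3$, there is a bounded $\Gamma$ with $\beta(\Gamma)=2/3$ and $\alpha(\Gamma)=0$. On samples of size $n$ the best guarantee is $1/n$, which the mean already provides.
\end{itemize}
No continuity or monotonicity is assumed of the centers. The bound $1/n$ persists if the center is only required to commute with non-singular matrices and with addition of the unit ball.

Section \ref{prelim} fixes the notation. Section \ref{centers} constructs the deepest equivariant center. Section \ref{props} examines which properties of the multivariate Tukey median an equivariant center can keep, and Section \ref{disc} collects the conclusions.

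\section{Preliminaries on compact convex random sets}\label{prelim}

We write $\Kc(\R^p)$ for the non-empty compact convex subsets of $\R^p$, with the Hausdorff metric, and refer to \cite{Schneider} for the convex geometry below. A function on $\R^p$ is called \emph{homogeneous} if it is continuous and positively homogeneous of degree one. We identify it with its restriction to $\Sp^{p-1}$. The support functions $s_K(u)=\max_{x\in K}\langle x,u\rangle$ are exactly the convex homogeneous functions, and
$$s_{MK+L}(u)=s_K(M^Tu)+s_L(u).$$
The \emph{join} of a non-empty bounded family of sets is the closed convex hull of its union. Its support function is the supremum of those of the members.

A compact convex random set $\Gamma$ is a Borel random element of $\Kc(\R^p)$. It lies almost surely in the support $\supp\Gamma$ of its distribution, and it is \emph{bounded} if this support is bounded. A \emph{sample} $K_1,\dots,K_n$ is identified with $K_J$, where $J$ is uniform on $[n]=\{1,\dots,n\}$. The Tukey depth is $D_{CT}(K;\Gamma)=\inf_{u\in\Sp^{p-1}}d_u(K)$, where
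$$d_u(K)=\min\{\PP(s_\Gamma(u)\le s_K(u)),\ \PP(s_\Gamma(u)\ge s_K(u))\}.$$
For $a>0$, the condition $d_u(K)\ge a$ says that $s_K(u)$ belongs to a certain compact, possibly empty, interval. Hence $\{K:D_{CT}(K;\Gamma)\ge a\}$ is closed under joins and, by Blaschke's selection theorem, compact. In particular, the depth attains its maximum on every non-empty closed family.

For $p=2$ we parametrize $\Sp^1$ by the angle. A continuous $h$ is a support function if and only if $h''+h\ge0$ as a distribution. The measures $S_K=s_K''+s_K$ are exactly the finite measures $\nu\ge0$ on $\Sp^1$ with $\int u\,d\nu(u)=0$, and
\begin{equation}\label{mixed}
\int s_K\,dS_L=\int s_L\,dS_K.
\end{equation}

We shall check convexity with a standard local test.

\begin{lemma}\label{test}
Let $p\ge2$ and let $h$ be homogeneous. Suppose that each $u\ne0$ is the center of a ball carrying a convex function $k\le h$ with $k(u)=h(u)$. Then $h$ is convex.
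\end{lemma}

\begin{proof}
Otherwise, by continuity, there is a segment avoiding the origin on which $h-\ell$ has a positive maximum, where $\ell$ is the affine function agreeing with $h$ at the endpoints. Let $u$ be the first point of the segment attaining it. Along the segment, the convex function $k-\ell$ has a local maximum at $u$ which is strict on one side. This is impossible.
\end{proof}

\section{Admissible sets and equivariant centers in $\Kc(\R^p)$}\label{centers}

Unless stated otherwise, a center may be defined on all compact convex random sets, on the bounded ones, or on the samples of a fixed size.

\begin{definition}
Let $\G(\Gamma)$ be the family of homogeneous functions $g$ such that $s_\Gamma+g$ is almost surely convex. A set $K\in\Kc(\R^p)$ is \emph{admissible} if $s_K+g$ is convex for every $g\in\G(\Gamma)$. We write $\A(\Gamma)$ for the family of admissible sets.
\end{definition}

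Convexity is preserved by limits, sums and suprema. Thus $\A(\Gamma)$ is closed and contains $\supp\Gamma$. It is also closed under Minkowski convex combinations, joins, and addition of arbitrary elements of $\Kc(\R^p)$. Note that $0\in\G(\Gamma)$.

\begin{proposition}\label{necessary}
If $T$ is Minkowski equivariant, then $T(\Gamma)\in\A(\Gamma)$.
\end{proposition}

\begin{proof}
Take $g\in\G(\Gamma)$ and $L\in\supp\Gamma$. Define $\Gamma'$ and $L'$ by $s_{\Gamma'}=s_\Gamma+g$ and $s_{L'}=s_L+g$. Then $\Gamma+L'=\Gamma'+L$, and so
$$T(\Gamma)+L'=T(\Gamma')+L.$$
It follows that $s_{T(\Gamma)}+g=s_{T(\Gamma')}$, which is convex.
\end{proof}

\subsection{The deepest equivariant center}

Set
$$\alpha(\Gamma)=\max_{K\in\A(\Gamma)}D_{CT}(K;\Gamma),\qquad
\beta(\Gamma)=\max_{K\in\Kc(\R^p)}D_{CT}(K;\Gamma).$$
When $\alpha(\Gamma)>0$, the join of the admissible sets of depth $\alpha(\Gamma)$ is again such a set. We denote this largest maximizer by $T^*(\Gamma)$. It is defined for every sample, because each observation is admissible and has depth at least $1/n$.

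\begin{theorem}\label{optimal}
We have $\alpha(M\Gamma+L)=\alpha(\Gamma)$, and $T^*$ satisfies E on its domain. Every Minkowski equivariant center satisfies $D_{CT}(T(\Gamma);\Gamma)\le\alpha(\Gamma)$.
\end{theorem}

\begin{proof}
We have $\G(\Gamma+L)=\{g-s_L:g\in\G(\Gamma)\}$. This family contains $-s_L$, so each member of $\A(\Gamma+L)$ has the form $K+L$. Moreover, $K+L\in\A(\Gamma+L)$ exactly when $K\in\A(\Gamma)$. Also $\G(M\Gamma)=\{g\circ M^T:g\in\G(\Gamma)\}$. Therefore $K\mapsto MK+L$ is a bijection from $\A(\Gamma)$ onto $\A(M\Gamma+L)$. It preserves inclusion and, by \eqref{P1}, depth. This proves the first sentence. The second follows from Proposition \ref{necessary}.
\end{proof}

\section{Properties of equivariant centers}\label{props}

The multivariate Tukey median has maximal depth, has depth bounded away from zero, and recovers a center of symmetry. We take these three properties in turn.

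\subsection{Property I. Maximal depth}

\begin{itemize}
\item[\bf (C1.)] \textit{$D_{CT}(T(\Gamma);\Gamma)=\beta(\Gamma)$ for every $\Gamma$.}
\end{itemize}

\begin{theorem}\label{threshold}
If $\beta(\Gamma)>2/3$, then $\alpha(\Gamma)=\beta(\Gamma)$. If $p=1$, then always $\alpha(\Gamma)=\beta(\Gamma)\ge1/2$.
\end{theorem}

\begin{proof}
Let $D_{CT}(K;\Gamma)>2/3$, $g\in\G(\Gamma)$ and $u,v\in\R^p$. Each of the events
$$s_K(u+v)\le s_\Gamma(u+v),\qquad s_\Gamma(u)\le s_K(u),\qquad s_\Gamma(v)\le s_K(v)$$
has probability above $2/3$, so they occur together with positive probability. Subadditivity of $s_\Gamma+g$ then gives
$$(s_K+g)(u+v)\le(s_K+g)(u)+(s_K+g)(v).$$
Thus $K$ is admissible.

For $p=1$, a homogeneous $h$ is convex exactly when $h(1)+h(-1)\ge0$. Only two events are then needed, so every set of depth above $1/2$ is admissible. It remains to show $\alpha(\Gamma)\ge1/2$. Write $\Gamma=[X,Y]$ and let $m$ denote the smallest median. If $Y\ge X+c$ almost surely, then $m(Y)\ge m(X)+c$. Hence $[m(X),m(Y)]$ is admissible, and its depth is at least $1/2$.
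\end{proof}

For $p\ge2$ the constant $2/3$ cannot be lowered, and no Minkowski equivariant center satisfies C1.

\begin{example}\label{triangle}
Let $\Delta$ be a triangle whose vertices satisfy $a_1+a_2+a_3=0$, and let $X$ be uniform on them. The median of the three numbers $\langle a_i,u\rangle$ is $s_{-\Delta}(u)-s_\Delta(u)$. This function is odd and not linear, hence not convex. A set of depth above $1/3$ would have it as support function, so $\alpha(\{X\})=\beta(\{X\})=1/3$.

Now let $\Gamma=X+\Delta$. The median of $s_\Gamma(u)$ is $s_{-\Delta}(u)$. Thus $\beta(\Gamma)=D_{CT}(-\Delta;\Gamma)=2/3$, whereas $\alpha(\Gamma)=1/3$ by Theorem \ref{optimal}.
\end{example}

\subsection{Property II. Guaranteed depth in the plane}

\begin{itemize}
\item[\bf (C2.)] \textit{There is $c>0$ such that $D_{CT}(T(\Gamma);\Gamma)\ge c$ for every $\Gamma$.}
\end{itemize}

\begin{theorem}\label{plane}
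If $p=2$, then $\alpha(\Gamma)\ge1/3$ for every $\Gamma$. Thus $T^*$ is defined everywhere and satisfies E and C2, with the optimal constant $c=1/3$.
\end{theorem}

The proof rests on a Helly-type lemma. Its first step, which takes a minimum of length measures and closes it up with one atom, comes from the planar theory of minimal pairs \cite{Scholtes,Bauer}. For the passage from mixed areas to containment, compare \cite{Lutwak}.

\begin{lemma}\label{helly}
Let $V\subset\Sp^1$ be finite and let $t_v\in\R$ for $v\in V$. Suppose that any three of the inequalities $s_K(v)\le t_v$ have a common solution $K\in\supp\Gamma$. Then all of them have a common solution in $\A(\Gamma)$.
\end{lemma}

\begin{proof}
Let $\mu\ge0$ be the greatest lower bound of $\{S_K:K\in\supp\Gamma\}$ in the lattice of finite signed measures, and put $b=-\int u\,d\mu(u)$. Choose $L$ with
$$S_L=\mu+\|b\|\,\delta_{b/\|b\|},$$
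omitting the atom if $b=0$. Any $g\in\G(\Gamma)$ is a difference of support functions, and the signed measure $-(g''+g)$ is below $S_K$ for every $K\in\supp\Gamma$. It is therefore below $\mu\le S_L$. Hence $L$ and its translates are admissible.

Let $K\in\supp\Gamma$. The measure $\nu=S_K-\mu$ is non-negative and $\int u\,d\nu(u)=b$. By \eqref{mixed} and sublinearity, every $P\in\Kc(\R^2)$ satisfies
$$\int(s_K-s_L)\,dS_P=\int s_P\,d\nu-s_P(b)\ge0.$$
If $\lambda_v\ge0$ and $\sum_{v\in V}\lambda_vv=0$, we may take $S_P=\sum_v\lambda_v\delta_v$, which gives $\sum_v\lambda_v(s_K(v)-s_L(v))\ge0$. By Farkas' lemma, some $x\in\R^2$ satisfies $s_{L+x}\le s_K$ on $V$.

Consequently any three of the halfplanes $\{x:\langle x,v\rangle+s_L(v)\le t_v\}$ meet. Helly's theorem provides a point $x$ in all of them, and $L+x$ is the required set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plane}]
We follow Perron's method. Fix $0<a<1/3$ and a finite $V\subset\Sp^1$ containing the four coordinate directions. For $v\in V$, choose $t_v$ with
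$$\PP(s_\Gamma(v)>t_v)\le a\le\PP(s_\Gamma(v)\ge t_v).$$
Since $3a<1$, Lemma \ref{helly} shows that
$$\mathcal F=\{K\in\A(\Gamma):s_K(v)\le t_v\text{ for all }v\in V\}$$
is non-empty. It is bounded and closed under joins, so it has a largest element $K$. The set $W=\{v\in V:s_K(v)=t_v\}$ is non-empty, as otherwise a small disc could be added to $K$.

We claim that $d_v(K)\ge a$ for all $v\in V$. The choice of $t_v$ gives $\PP(s_\Gamma(v)\ge s_K(v))\ge a$, and for $v\in W$ it also gives $\PP(s_\Gamma(v)\le s_K(v))\ge1-a$.

Let $v\in V\setminus W$, and let $U$ be the component of $\Sp^1\setminus W$ containing $v$. Its boundary consists of at most two points of $W$. Thus, with probability at least $1-2a>a$, we have $s_\Gamma\le s_K$ on $\partial U$. It suffices to prove that any $K_0\in\supp\Gamma$ with $s_{K_0}\le s_K$ on $\partial U$ satisfies $s_{K_0}(v)\le s_K(v)$.

The inequalities defining $\mathcal F$ are strict for $K$ on $V\cap U$. So, for small $\varepsilon>0$, they also hold there for the admissible set $K'=(1-\varepsilon)K+\varepsilon K_0$. Define
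$$h=\max\{s_K,s_{K'}\}\ \text{ on }U,\qquad h=s_K\ \text{ on }\Sp^1\setminus U.$$
This function is continuous because $s_{K'}\le s_K$ on $\partial U$. For $g\in\G(\Gamma)$, Lemma \ref{test} applies to $h+g$: take $k=s_K+g$ at the points where $h=s_K$, and $k=s_{K'}+g$ at the others. Hence $h$ is the support function of a member of $\mathcal F$. Maximality of $K$ gives $s_{K'}(v)\le s_K(v)$, and the claim follows.

The families $\{K\in\A(\Gamma):d_v(K)\ge a\text{ for all }v\in V\}$ are therefore non-empty. They are compact and decrease as $V$ and $a$ increase, so they have a common element. Its depth is at least $1/3$. Optimality is Example \ref{triangle}.
\end{proof}

This yields robustness. If the distributions of two planar random sets $\Gamma,\Gamma'$ differ by at most $\varepsilon<1/3$ on every event, then $D_{CT}(T^*(\Gamma');\Gamma)\ge1/3-\varepsilon$. So $T^*(\Gamma')$ stays in a compact family depending only on $\Gamma$ and $\varepsilon$. That is, $T^*$ has breakdown point at least $1/3$ at every planar distribution.

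\subsection{Property II in higher dimensions}

\begin{theorem}\label{space}
Let $p\ge3$.
\begin{itemize}
\item[(a)] For each $n\ge3$ there is a sample $\Gamma$ of $n$ polytopes with $\beta(\Gamma)\ge\lfloor2n/3\rfloor/n$ and $\alpha(\Gamma)=1/n$.
\item[(b)] There is a bounded $\Gamma$ with $\beta(\Gamma)=2/3$ and $\alpha(\Gamma)=0$.
\end{itemize}
In particular, no Minkowski equivariant center satisfies C2.
\end{theorem}

We need three lemmas. The first says that an equivariant center inherits convexity from the data on each cone of directions separately.

\begin{lemma}\label{local}
Let $\phi$ be homogeneous and let $C\subset\R^p$, $p\ge2$, be a closed convex cone with non-empty interior. If $s_\Gamma-\phi$ is almost surely convex on $C$, then $s_K-\phi$ is convex on $C$ for every $K\in\A(\Gamma)$.
\end{lemma}

\begin{proof}
Fix a unit vector $u_0\in\operatorname{int}C$, a number $c>\max_{\Sp^{p-1}}|\phi|$ and a piecewise linear seminorm $N$ with kernel $\R u_0$. Put
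$$G(u)=RN(u)-c\langle u,u_0\rangle,\qquad g=\max\{G,-\phi\}.$$
Then $G(u_0)<-\phi(u_0)$, so $g=-\phi$ near $u_0$. The function $\phi-c\langle\cdot,u_0\rangle$ is positive in a neighborhood of $-u_0$, and $N$ is bounded away from zero on the rest of $\Sp^{p-1}\setminus\operatorname{int}C$. So we can fix $R>0$ with $G>-\phi$ on $\Sp^{p-1}\setminus\operatorname{int}C$.

Near any non-zero point outside $\operatorname{int}C$, we have $s_\Gamma+g=s_\Gamma+G$, which is convex. On $\operatorname{int}C$, the function $s_\Gamma+g$ is almost surely a maximum of two convex functions. By Lemma \ref{test}, $g\in\G(\Gamma)$. Hence $s_K+g$ is convex, and it equals $s_K-\phi$ near $u_0$. As $u_0$ is arbitrary, $s_K-\phi$ is convex on $\operatorname{int}C$, and on $C$ by continuity.
\end{proof}

From dimension three on, such cones can be attached to one another along any binary tree. Split $[n]$, $n\ge2$, into two non-empty parts, and keep splitting the parts until only singletons remain. Call the sets that appear \emph{nodes}. A node $A$ that is not a singleton is \emph{internal}, and its two parts $A',A''$ are its \emph{children}. We regard $\R^3$ as a coordinate subspace of $\R^p$ and put $\Pi=\{u\in\R^3:u_3=1\}$.

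\begin{lemma}\label{tree}
There are points $z_A\in\Pi$, indexed by the nodes, and closed non-degenerate triangles $F_A\subset\Pi$, indexed by the internal nodes, such that:
\begin{itemize}
\item[(i)] $I_A=[z_{A'},z_{A''}]$ is a side of $F_A$ with midpoint $z_A$;
\item[(ii)] if $B$ is an internal child of $A$, then $F_A\cap F_B=\{z_B\}$ and $I_A,I_B$ are not collinear;
\item[(iii)] all other pairs of triangles are disjoint.
\end{itemize}
\end{lemma}

\begin{proof}
Start with any triangle $F_{[n]}$ and one of its sides, and add the others one at a time. Suppose $F_A$ has been built and $B$ is an internal child still without a triangle. By (ii) and (iii), the vertex $z_B$ of $F_A$ lies in no other triangle built so far. Take a line of $\Pi$ that meets $F_A$ only at $z_B$. On the side opposite to $F_A$, place a triangle $F_B$ having a side on that line with midpoint $z_B$. If $F_B$ is small enough, it misses the remaining triangles.
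\end{proof}

Let $w_A=2^{-l}z_A$, where $l$ is the number of splits leading to $A$. Then $w_A=w_{A'}+w_{A''}$. Let $\mathbf 1_A\in\R^n$ be the indicator vector of $A$. On the cone over $F_A$, let $f=(f_1,\dots,f_n)$ be the linear map that sends $w_{A'}$ to $\mathbf 1_{A'}$, $w_{A''}$ to $\mathbf 1_{A''}$, and the third vertex of $F_A$ to $0$. It sends $w_A$ to $\mathbf 1_A$. By Lemma \ref{tree} these maps fit together into one map $f$ on the cone over $F=\bigcup_AF_A$, with
\begin{equation}\label{values}
f(w_A)=\mathbf 1_A\quad\text{for every node }A.
\end{equation}

\begin{lemma}\label{count}
Let $\phi,\psi_1,\dots,\psi_n$ be homogeneous and let $J$ be uniform on $[n]$. Suppose that $s_\Gamma-\phi=\psi_J$ at all the points $w_A$, and that
\begin{equation}\label{gap}
\sum_{j=1}^n\max_{i\ne j}\psi_i(w_{\{j\}})<\min_i\psi_i(w_{[n]}).
\end{equation}
If $s_K-\phi$ is convex on every $I_A$, then $D_{CT}(K;\Gamma)\le1/n$.
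\end{lemma}

\begin{proof}
The function $h=s_K-\phi$ satisfies $h(w_A)\le h(w_{A'})+h(w_{A''})$ at each internal node. Therefore
\begin{equation}\label{sum}
h(w_{[n]})\le\sum_{j=1}^nh(w_{\{j\}}).
\end{equation}
Suppose that $D_{CT}(K;\Gamma)>1/n$. For each $j$, at least two indices $i$, and so some $i\neq j$, satisfy $\psi_i(w_{\{j\}})\ge h(w_{\{j\}})$. Also, some $i$ satisfies $\psi_i(w_{[n]})\le h(w_{[n]})$. Together with \eqref{sum}, this contradicts \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{space}]
\textit{Step 1. Extending $f$.} Partition $[n]$ into blocks $B_1,B_2,B_3$ whose sizes differ by at most one. Split $[n]$ into $B_1\cup B_2$ and $B_3$, split the former into $B_1$ and $B_2$, and continue arbitrarily. Every value of $f$ has the form $a\mathbf 1_{A'}+b\mathbf 1_{A''}$. Hence:
\begin{itemize}
\item[$(*)$] each vector $f(u)$ is constant on every block or vanishes outside one block.
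\end{itemize}
Take a square $Q\subset\Pi$ with $F$ in its interior, and triangulate it so that every $F_A$ is a subcomplex. After one barycentric subdivision, any simplex whose vertices lie in $F$ is contained in $F$. Put $f=0$ at the vertices outside $F$ and interpolate affinely. This leaves $f$ unchanged on $F$, and each new value is a multiple of a value taken on $F$. So $(*)$ still holds, and $f=0$ on $\partial Q$. Extend $f$ homogeneously to the cone over $Q$, and by zero to the rest of $\R^3$. Finally, compose it with the orthogonal projection $\pi:\R^p\to\R^3$. The resulting map, still called $f$, is homogeneous, piecewise linear and satisfies $(*)$.

\textit{Step 2. The sample and a deep set.} Pick one index from each block, and let $f_0$ be the pointwise median of the three corresponding coordinates of $f$. By $(*)$, for each $u$ the inequality $f_i(u)\le f_0(u)$ holds throughout at least two blocks. The same is true of $f_i(u)\ge f_0(u)$.

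The functions $f_0,\dots,f_n$ are linear on the cells of a finite arrangement of hyperplanes $y_1^\perp,\dots,y_m^\perp$. For large $R$, adding
$$\phi(u)=R\sum_{l=1}^m|\langle y_l,u\rangle|$$
makes each of them convex across every wall of the arrangement, hence convex. Define polytopes $K_0,\dots,K_n$ by $s_{K_i}=\phi+f_i$, and let $\Gamma$ be the sample $K_1,\dots,K_n$. Two blocks contain at least $\lfloor2n/3\rfloor$ indices, so $D_{CT}(K_0;\Gamma)\ge\lfloor2n/3\rfloor/n$.

\textit{Step 3. Admissible sets.} On each cone $\pi^{-1}(\operatorname{cone}F_A)$, the function $s_\Gamma-\phi=f_J$ is linear. By Lemma \ref{local}, $s_K-\phi$ is convex on every $I_A$ whenever $K$ is admissible. By \eqref{values}, inequality \eqref{gap} for $\psi_i=f_i$ reads $0<1$. Lemma \ref{count} gives $\alpha(\Gamma)\le1/n$. The reverse inequality holds for every sample, so (a) is proved.

\textit{Step 4. Depth zero.} Carry out the construction for $n=3k$, $k\ge1$, placing the squares at pairwise disjoint positions in $\Pi$. Mark the resulting objects with a superscript $k$. Choose $\delta_k>0$ so that $\delta_k\phi^k$ and all $\delta_kf_i^k$ are at most $2^{-k}$ in absolute value on $\Sp^{p-1}$. With $J_k$ independent and uniform on $[3k]$, set
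$$\Gamma=\sum_k\delta_kK^k_{J_k},\qquad K_0=\sum_k\delta_kK_0^k,\qquad\phi=\sum_k\delta_k\phi^k.$$
The series converge and $\Gamma$ is bounded. For each $u$, at most one of the vectors $f^k(u)$ is non-zero. Step 2 therefore gives $D_{CT}(K_0;\Gamma)\ge2/3$. On the cones of the $k$th construction we have $s_\Gamma-\phi=\delta_kf^k_{J_k}$, so the argument of Step 3 gives $\alpha(\Gamma)\le1/(3k)$. Thus $\alpha(\Gamma)=0$, and Theorem \ref{threshold} forces $\beta(\Gamma)=2/3$.
\end{proof}

In part (a), the functions $g$ supplied by Lemma \ref{local} are piecewise linear, so Proposition \ref{necessary} is applied only to polytopes. The bound thus holds for centers that are defined only on samples of $n$ polytopes and commute only with addition of polytopes.

The obstruction can also be stated without depth. Inequality \eqref{sum} rules out having $h(w_{[n]})=1$ and $h(w_{\{j\}})=0$ for all $j$. So, for this sample and any Minkowski equivariant center, there is a direction in which at least $n-1$ observations have the same supporting hyperplane and the center has a different one.

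\subsection{Property II under weaker equivariance}

One might hope to escape Theorem \ref{space} by excluding ties from the data, or by allowing only one summand, such as the unit ball. Fix a set $L_0$, not a singleton, with $s_{L_0}\in C^2(\Sp^{p-1})$.

\begin{itemize}
\item[\bf (E$_0$.)] \textit{$T(M\Gamma)=MT(\Gamma)$ for every non-singular $M$, and $T(\Gamma+L_0)=T(\Gamma)+L_0$.}
\end{itemize}

\begin{theorem}\label{smooth}
Let $p\ge3$ and $n\ge2$. There is a non-empty open subset of $C^2(\Sp^{p-1})^n$ whose elements are the support functions of samples $\Gamma$ such that
$$D_{CT}(T(\Gamma);\Gamma)\le1/n$$
for every center $T$ satisfying E$_0$.
\end{theorem}

The next lemma replaces Lemma \ref{local}. Its first step is an elementary density statement of the type studied by Alesker \cite{Alesker}.

\begin{lemma}\label{segment}
Let $T$ satisfy E$_0$, let $\Gamma$ be a sample $K_1,\dots,K_n$ with $C^2$ support functions, and let $\phi=r\|\cdot\|$ with $r\in\R$. Let $I$ be a segment with direction $v$, on a line that misses the origin. If $\partial_v^2(s_{K_i}-\phi)>0$ on $I\cup(-I)$ for all $i$, then $s_{T(\Gamma)}-\phi$ is convex on $I$.
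\end{lemma}

\begin{proof}
\textit{Step 1.} Let $\mathcal V$ be the linear span of the functions $s_{ML_0}$, with $M$ non-singular. By E$_0$, the center commutes with addition of each $ML_0$, hence of finite sums of such sets. Every $g\in\mathcal V$ equals $s_{L'}-s_L$ for two such sums. As in Proposition \ref{necessary}, it follows that
\begin{equation}\label{span}
s_{T(\Gamma)}+g\ \text{ is convex for all }g\in\mathcal V\cap\G(\Gamma).
\end{equation}
The closure $\overline{\mathcal V}$ in $C^2(\Sp^{p-1})$ is invariant under non-singular linear substitutions. It contains the average of $s_{ML_0}$ over orthogonal $M$, which is a positive multiple of $\|\cdot\|$. So it contains $(\|u\|^2+t\langle y,u\rangle^2)^{1/2}$ for each $y$ and small $|t|$, together with all derivatives in $t$ at $0$. On the sphere, these are non-zero multiples of the powers $\langle y,u\rangle^{2k}$, which span the even polynomials. Hence $\overline{\mathcal V}$ contains every even $C^2$ function.

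\textit{Step 2.} Take distinct $x,y\in I$. Let $q_x(u)$ and $q_y(u)$ be the squared distances from $u$ to $\R x$ and $\R y$, and set
$$P=q_x^2+q_y^2,\qquad G=P^{1/4}.$$
The quartic form $P$ is convex and positive off the origin. So $G$ is a norm, smooth off the origin. We claim that, for linearly independent $u,w$,
\begin{equation}\label{flat}
\partial_w^2G(u)=0\iff u\in\R x\cup\R y\ \text{ and }\ w\in\operatorname{span}\{x,y\}.
\end{equation}
Neither side changes when a multiple of $u$ is added to $w$. We may thus assume $\partial_wP(u)=0$, and then $\partial_w^2G(u)$ is a positive multiple of $\partial_w^2P(u)$. For a positive semidefinite quadratic form $q$,
$$\partial_w^2(q^2)(u)=4q(u)q(w)+2(\partial_wq(u))^2$$
vanishes exactly when $q(u)q(w)=0$. Hence $\partial_w^2P(u)=0$ exactly when $u,w$ are parallel to $x,y$ in some order. Since also $\partial_yP(x)=\partial_xP(y)=0$, both implications in \eqref{flat} follow.

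\textit{Step 3.} On the compact set of orthonormal pairs $(u,w)$, we have $\partial_w^2G(u)\ge0$. At its zeros, $\partial_w^2(s_{K_i}-\phi)(u)>0$ by \eqref{flat} and the hypothesis. So, for large $R$, the even function $g_0=RG-\phi$ satisfies
$$\partial_w^2(s_{K_i}+g_0)(u)>0$$
for all $i$ and all orthonormal pairs. Moreover, $\partial_v^2(g_0+\phi)(x)=0$.

Given $\varepsilon>0$, Step 1 provides $g\in\mathcal V$ for which the displayed inequalities still hold and $\partial_v^2(g+\phi)<\varepsilon$ near $x$. Then $g\in\G(\Gamma)$. Writing $s_{T(\Gamma)}-\phi=(s_{T(\Gamma)}+g)-(g+\phi)$ and using \eqref{span}, we see that
$$t\mapsto(s_{T(\Gamma)}-\phi)(x+tv)+\varepsilon t^2/2$$
is convex near $0$. The point $x\in I$ was arbitrary, and shifting $t$ changes $t^2$ by an affine function. Thus this function is convex along all of $I$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
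Take any tree as in Lemma \ref{tree}, with the map $f$ of \eqref{values}, and let $Y=\bigcup_AI_A$. Each point of $Y$ lies on one segment or on two non-collinear ones, and $f$ is affine on each segment. So $f|_Y$ is locally the restriction of a linear map $\R^p\to\R^n$. A partition of unity on the sphere gives a homogeneous $\tilde f$, smooth off the origin, which equals $f$ on $Y$ and vanishes on $\{u_3\le0\}$.

For small $\delta>0$, the functions $\|\cdot\|+\delta\tilde f_i$ have positive second derivative $\partial_w^2$ at $u$ for all orthonormal pairs $(u,w)$. They are therefore the support functions of sets $K_i$. Choose $\eta>0$ with $\eta\sum_j\|w_{\{j\}}\|<\delta$, and put
$$\phi=(1-\eta)\|\cdot\|,\qquad\psi_i=s_{K_i}-\phi=\eta\|\cdot\|+\delta\tilde f_i.$$
Since $\tilde f$ is affine on $I_A$ and on $-I_A$, each $\psi_i$ has positive second derivative along these segments. Inequality \eqref{gap} holds by \eqref{values} and the choice of $\eta$. Lemmas \ref{segment} and \ref{count} give the bound. With $\phi$ fixed, all the conditions used are strict inequalities on compact sets. They persist under small $C^2$ perturbations of the $s_{K_i}$.
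\end{proof}

\subsection{Property III. Recovery of the center of symmetry}

Following \cite{GNT}, $\Gamma$ is \emph{compact-symmetric} about $K$ if each $s_\Gamma(u)-s_K(u)$ has a distribution symmetric about zero. Their second axiom, which $D_{CT}$ satisfies, asks that such a $K$ be deepest.

\begin{itemize}
\item[\bf (C3.)] \textit{If $\Gamma$ is compact-symmetric about $K$, then $T(\Gamma)=K$.}
\end{itemize}

\begin{proposition}\label{symmetry}
If $\Gamma$ is compact-symmetric about $K$, and each $s_\Gamma(u)$ is integrable with a unique median, then $T^*(\Gamma)=K$. For $p\ge2$, no Minkowski equivariant center defined on all compact convex random sets satisfies C3.
\end{proposition}

The counterexample uses a known phenomenon: a random vector can have symmetric Cauchy projections whose centers depend non-linearly on the direction \cite{Ferguson,ChenShepp}.

\begin{proof}
In the integrable case, $s_K+g=\mathbb E(s_\Gamma+g)$ is convex for all $g\in\G(\Gamma)$. So $K$ is admissible. By uniqueness of the medians, it is the only set of depth at least $1/2$.

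For the second claim it suffices to give a planar example, which can then be embedded in $\R^p$. Write $u_\theta=(\cos\theta,\sin\theta)$. Let $X$ be the $1$-stable vector with spectral measure $(1+\cos3\theta)\,d\theta$ \cite[Theorem 2.3.1]{ST}, that is,
$$\mathbb Ee^{i\langle\xi,X\rangle}=\exp\Big(-\int_0^{2\pi}\Big(|\langle\xi,u_\theta\rangle|+\frac{2i}{\pi}\langle\xi,u_\theta\rangle\log|\langle\xi,u_\theta\rangle|\Big)(1+\cos3\theta)\,d\theta\Big).$$
The spectral measure has barycenter zero, and $\int_0^{2\pi}\cos\theta\cos3\theta\log|\cos\theta|\,d\theta=\pi/4$. At $\xi=tu_\varphi$, the expression therefore equals $\exp(-4|t|-\frac i2t\cos3\varphi)$. So $\langle X,u_\varphi\rangle$ is Cauchy with center $c(\varphi)=-\frac12\cos3\varphi$.

Let $L$ be the disc of radius $4$ about the origin, and let $\Gamma=X+L$. Since $c''+c=4\cos3\varphi$, the function $c+4$ is the support function of a set $K$, while $c$ is not a support function. The random set $\Gamma$ is compact-symmetric about $K$. But $-s_L\in\G(\Gamma)$ and $s_K-s_L=c$, so $K$ is not admissible. Proposition \ref{necessary} concludes the proof.
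\end{proof}

This example applies to every depth that is maximal at centers of compact symmetry. For any such depth, $X+L$ has a deepest set that is not of the form $K'+L$.

\section{Discussion}\label{disc}

The largest Tukey depth that an equivariant center can guarantee is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $p=1$ & $p=2$ & $p\ge3$\\ \hline
all distributions & $1/2$ & $1/3$ & $0$\\
samples of size $n\ge3$ & $\lceil n/2\rceil/n$ & $\lceil n/3\rceil/n$ & $1/n$
\end{tabular}
\end{center}
The entries are the same for E and for Minkowski equivariance alone. For $p\le2$, the lower bounds in the second row follow because sample depths are multiples of $1/n$. They are attained by $n$ distinct points on the line, and by $n$ points shared as evenly as possible among the vertices in Example \ref{triangle}.

The change at $p=3$ comes from the space of directions. On the circle an arc has two endpoints, so two constraints control the center inside it. On higher-dimensional spheres, local convexity conditions can be chained along a tree with any number of leaves, and each leaf discounts a different observation.

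For planar data, then, $T^*$ combines full equivariance with the depth guarantee of the bivariate Tukey median. From dimension three on, one of the two has to be given up. We have not studied the convergence of $T^*$ under sampling. It does not follow directly from results on unconstrained maximizers such as \cite{GNTcont}, because the admissible family varies with the sample.

\end{document}
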